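# Bi-Fidelity Approximation in Log-Correlated Media: Scalar Lifting, Renormalization, and Convergence at Weak Disorder

Claude

*Autonomous unpublished manuscript*

## Abstract

Bi-fidelity approximation aims to obtain accurate predictions from an inaccurate model, yet its a priori analysis usually requires that model to be accurate already. We prove convergence for a class of problems in which it need not be. We consider diffusion in the unit cube of $\mathbb R^d$, $d\ge2$, with a log-conductivity that is a sum of independent layers, one for each dyadic length scale. Each layer is stationary, has cubic symmetry and finite range, and has a scaled Lipschitz amplitude below a threshold depending only on $d$. The amplitudes need not decay, so weakly coupled log-correlated Gaussian fields built from such layers are included. The low-fidelity model is truncated at layer $n$, and the high-fidelity model at any later layer. After multiplication by deterministic constants, the two solutions differ by $O(2^{-\alpha n})$ in root mean square, uniformly in the high-fidelity resolution. For the log-correlated fields in dimension $d\ge3$, the relative error of the uncorrected low-fidelity model is unbounded. The result also constructs the scaling limits of the solution operator and the effective conductivity. The threshold and the exponent $\alpha>0$ are not explicit.

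## 1. Introduction

Uncertainty quantification requires many solutions of a model with random inputs. When accurate solutions are expensive, a bi-fidelity method combines a few of them with many solutions of a cheaper model. An early example is the autoregressive scheme of Kennedy and O'Hagan [4], which multiplies the cheap output by a constant and adds a correction. The low-rank methods of [2, 3] learn an interpolation rule from cheap snapshots and apply it to accurate ones.

Hampton, Fairbanks, Narayan and Doostan [1] identified the structure behind the low-rank approach. Let $\mathbf L$ and $\mathbf H$ be the low- and high-fidelity snapshot matrices. They bound the error whenever

$$\mathbf H=\mathbf T\mathbf L+\mathbf E \tag{1}$$

with a controlled lifting operator $\mathbf T$ and a small remainder $\mathbf E$. This condition does not ask $\mathbf L$ to be close to $\mathbf H$. Their examples suggest that it can hold for poor low-fidelity models, but they assess it from data. A priori analyses of related methods [5, 6, 7] rely on the convergence of the low-fidelity discretization. Can one prove (1) for a PDE whose low-fidelity model omits effects of leading order?

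We study this question for diffusion in a random medium. For lognormal coefficients with Hölder exponent $t$, finite element functionals converge with any order below $2t$ [8, 9], and unresolved frequencies make up a substantial part of the error [10]. These rates vanish as $t\to0$. At the endpoint, the log-conductivity has the same variance on every length scale. It is then a log-correlated field, and the equation has no classical meaning without a cutoff.

The expected behavior of such media goes back to the Landau–Lifshitz–Matheron formula [11]: small scales should act as a multiplicative change of conductivity. Kozlov [12] studied this for widely separated scales. Ben Arous and Owhadi [13] bounded effective diffusivities for periodic layers with bounded scale ratios. Biskup, Ding and Goswami [14] estimated effective resistances in planar networks driven by the Gaussian free field. Armstrong, Bou-Rabee and Kuusi [18] developed a rigorous renormalization for self-similar incompressible flows. To our knowledge, convergence of the renormalized solutions for log-correlated conductivities has not been established in any dimension $d\ge2$.

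### 1.1. Contribution of This Work

We prove this convergence on the unit cube, at an algebraic rate in the cutoff length. The layers must be independent, stationary, of finite range, invariant under cubic symmetries, and individually small. Their total variance may be infinite. It follows that (1) holds with a scalar lifting, however many scales the low-fidelity model omits. For centered layers we also compute this scalar to leading order.

The coarse-grained coefficients and the homogenization argument in Sections A.1–A.2 follow Armstrong and Smart [15], Armstrong, Kuusi and Mourrat [16], and Armstrong and Kuusi [17]. Adding layers one block at a time is in the spirit of [18], and our use of compactness is in the spirit of [19]. The new ingredient is a *defect* that measures how far the response to the finest layer is from a scalar change of conductivity. Because this response is linear, qualitative homogenization suffices to contract the defect by a fixed factor in each block.

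Section 2 describes the models and states the results. Section 3 gives two analytical examples, and Section 4 concludes. The proofs of the theorems are in Appendix A.

## 2. Method Detail

### 2.1. Layered Media and the Two Models

Let $d\ge2$ and $\Omega=(0,1)^d$. Distances are measured in the maximum norm. Let $g_0,g_1,\dots$ be independent, locally Lipschitz random fields on $\mathbb R^d$ with the following properties.

- **(A1)** The law of $g_j$ is invariant under translations, and under permutations and sign changes of the coordinates.
- **(A2)** The restrictions of $g_j$ to two sets at distance at least $2^{-j}$ are independent.
- **(A3)** $\mathbb E\exp\big(\sigma^{-1}\|g_j(2^{-j}\,\cdot)\|_{W^{1,\infty}(\Omega)}\big)\le2$.

Here $\|g\|_{W^{1,\infty}}=\|g\|_\infty+\|\nabla g\|_\infty$. The layers need not be Gaussian or identically distributed.

The other inputs are a source $f\in L^2(\Omega)$ and an arbitrary background $\beta\in W^{1,\infty}(\Omega)$, whose norm we write as $|\beta|$. The model of level $n$ is

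$$-\nabla\cdot(a_n\nabla u_n)=f,\qquad u_n\in H^1_0(\Omega),\qquad a_n=\exp(\beta+g_0+\dots+g_n). \tag{2}$$

We also consider the total flux between two opposite walls, or effective conductivity,

$$\kappa_n=\min\Big\{\int_\Omega a_n|\nabla u|^2:\ u=0\text{ on }\{x_1=0\},\ u=1\text{ on }\{x_1=1\}\Big\}.$$

Level $n$ is the low-fidelity model, and a level $n'\ge n$ is the high-fidelity model. Truncating the coefficient according to the level is standard [9].

### 2.2. High-Fidelity Approximation by Lifting

Let $\mathcal Q$ be a bounded linear map from $L^2(\Omega)$ to a Euclidean space. For $N$ input samples, the columns of $\mathbf L$ and $\mathbf H$ are the vectors $\mathcal Qu_n$ and $\mathcal Qu_{n'}$.

The method of [1] computes an interpolative decomposition $\hat{\mathbf L}=\mathbf L(r)\mathbf C_L$ from $r$ columns of $\mathbf L$. It then runs the high-fidelity model at those $r$ inputs and returns $\hat{\mathbf H}=\mathbf H(r)\mathbf C_L$. Its error is controlled in [1] through

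$$\epsilon(\tau)=\lambda_{\max}(\mathbf H^T\mathbf H-\tau\mathbf L^T\mathbf L).$$

### 2.3. Convergence Analysis

We first explain the approach. Introduce the last layer gradually, replacing $g_n$ by $tg_n$ for $0\le t\le1$. If $u$ and $z$ solve the resulting problem with sources $f$ and $\psi$, then

$$\frac{d}{dt}\int_\Omega\psi u=-\int_\Omega g_n\,a\nabla u\cdot\nabla z,\qquad \int_\Omega\psi u=\int_\Omega a\nabla u\cdot\nabla z. \tag{3}$$

We show that $g_n$ can be replaced in (3) by one deterministic number, for all $f$, $\psi$ and $\beta$, with an error exponentially small in $n$. Up to this error, a new layer only multiplies the solution by a constant. The difficulty is that $a\nabla u\cdot\nabla z$ is correlated with $g_n$ and fluctuates on all intermediate scales.

Let $u_n^\circ$ solve (2) with $f=1$ and $\beta=0$, and define

$$\rho_n=\exp\Big(-\mathbb E\log\int_\Omega u_n^\circ\Big).$$

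**Theorem 1.** *There are $\sigma_0,\alpha,C>0$, depending only on $d\ge2$, with the following property. Assume (A1)–(A3) with $\sigma\le\sigma_0$. Then there are random variables $X_n$ with $\mathbb EX_n^2\le C4^{-\alpha n}$ such that, almost surely, for all $n'\ge n$, $\beta$ and $f$,*

$$\|\rho_{n'}u_{n'}-\rho_nu_n\|_{L^2}\le X_ne^{C|\beta|}\|f\|_{L^2}, \tag{4}$$

$$\Big|\log\frac{\kappa_{n'}}{\rho_{n'}}-\log\frac{\kappa_n}{\rho_n}\Big|\le X_ne^{C|\beta|}. \tag{5}$$

*Almost surely, the operators $f\mapsto\rho_nu_n$ converge in norm, and the limit $f\mapsto u_\infty$ satisfies $\int_\Omega fu_\infty>0$ for all $f\ne0$.*

*Estimate (4) also holds for piecewise linear Galerkin solutions on any shape-regular meshes of sizes $h_n\le2^{-(1+2\alpha)n}$. The limit is the same, and $C$ then depends also on the shape regularity.*

**Corollary 1.** *Under the assumptions of Theorem 1, take $N$ samples with $|\beta|$ and $\|f\|_{L^2}$ bounded by a constant. Put $T=\rho_n/\rho_{n'}$ and $\mathbf E=\mathbf H-T\mathbf L$. Then*

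$$\mathbb E\sup_{n'\ge n}\|\rho_{n'}\mathbf E\|^2\le C'N4^{-\alpha n},\qquad \epsilon(2T^2)\le2\|\mathbf E\|^2,$$

*with $C'$ independent of $n$ and $N$. If $\mathbf H$ and $\mathbf L$ are nonzero and $\Delta=\|\mathbf E\|/\|\mathbf H\|$, then*

$$\frac{\|\mathbf H-\hat{\mathbf H}\|}{\|\mathbf H\|}\le(1+\Delta)\frac{\|\mathbf L-\hat{\mathbf L}\|}{\|\mathbf L\|}+(1+\|\mathbf C_L\|)\Delta. \tag{6}$$

*Almost surely on the event that $\mathcal Qu_\infty\ne0$ for some sample, $\sup_{n'\ge n}\Delta=O(2^{-\alpha'n})$ for every $\alpha'<\alpha$.*

*Proof.* The first bound follows from (4). The second follows from $\|\mathbf Hx\|^2\le2T^2\|\mathbf Lx\|^2+2\|\mathbf Ex\|^2$. As in [1],

$$\mathbf H-\hat{\mathbf H}=T(\mathbf L-\hat{\mathbf L})+\mathbf E-\mathbf E(r)\mathbf C_L.$$

Since $T\|\mathbf L\|\le(1+\Delta)\|\mathbf H\|$, this gives (6). The last assertion follows from the Borel–Cantelli lemma and the convergence of $\rho_{n'}\mathbf H$. ∎

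### 2.4. Size and Estimation of the Lifting

By (5), a single pair of runs suffices to estimate the lifting: $\kappa_n/\kappa_{n'}$ approximates $T$ with logarithmic error at most $X_ne^{C|\beta|}$. The next result gives the size of $T$.

**Theorem 2.** *Under the assumptions of Theorem 1, suppose that the layers are centered, and let $v_j=\mathbb Eg_j(0)^2$. For $n\ge C\log(1/\sigma)$,*

$$\Big|\log\frac{\rho_n}{\rho_{n-1}}-\Big(\frac12-\frac1d\Big)v_n\Big|\le C\sigma^{5/2}.$$

## 3. Analytical Examples

### 3.1. Test Case 1: A Log-Correlated Gaussian Medium

Let $\psi\ge0$ be smooth, radial and supported in the ball of radius $1/2$, with $\int\psi^2=1$. For a white noise $W$, set

$$g_j(x)=\gamma\int_{2^{-j-1}}^{2^{-j}}\int_{\mathbb R^d}\psi\Big(\frac{x-y}{s}\Big)s^{-(d+1)/2}\,W(dy,ds).$$

Then (A1)–(A3) hold with $\sigma=C_\psi\gamma$, and $v_j=\gamma^2\log2$. At short distances, the sum of the layers has covariance $\gamma^2\log(1/|x-y|)+O(\gamma^2)$.

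For small $\gamma>0$, Theorem 1 shows that $\kappa_n/\rho_n$ converges almost surely to a positive limit. This limit is random. Indeed, it is at least $\exp(\min_\Omega g_0)$ times an independent positive variable, so it is unbounded.

For large $n$, Theorem 2 gives

$$\log_2\frac1T=(n'-n)\Big[\Big(\frac12-\frac1d\Big)\gamma^2+O(\gamma^{5/2})\Big].$$

Hence, for $d\ge3$ and $f\ne0$, the uncorrected relative error $\|u_n-u_{n'}\|/\|u_{n'}\|$ grows like a power of the resolution ratio $2^{n'-n}$. The relative error of $Tu_n$ tends to zero geometrically in $n$, uniformly in $n'$.

### 3.2. Test Case 2: Fixed Variance Spread over Many Scales

Fix any $V>0$ and take $\beta=0$. Use the same layers up to level $n'$, with $\gamma$ chosen so that $v_0+\dots+v_{n'}=V$. Then $\sigma=O((n')^{-1/2})$, so both theorems apply for large $n'$.

Take $n=\lceil C\log n'\rceil$. By (A.16) below, $\kappa_n\to1$ in probability. Summing Theorem 2 and using (5) gives

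$$\kappa_{n'}\longrightarrow\exp\Big[\Big(\frac12-\frac1d\Big)V\Big]\quad\text{in probability as }n'\to\infty.$$

Thus the Landau–Lifshitz–Matheron formula holds in this limit for arbitrary total variance, with no separation between consecutive scales.

## 4. Conclusions

For weak layers satisfying (A1)–(A3), the scales omitted by a low-fidelity diffusion model act on its solution through one deterministic factor, up to an algebraically small error. This proves the lifting condition of [1] in a regime where the low-fidelity error can be arbitrarily large. The analysis does not give explicit values of $\sigma_0$ and $\alpha$. It does not cover strong disorder, media without cubic symmetry, or domains other than the cube.

## Appendix A. Theoretical Exposition

Constants $C$ depend only on $d$ unless indicated. All cubes are open and parallel to the axes. We write $\square_r(x)$ for the cube of side $r$ centered at $x$, $r_Q$ for the side of $Q$, and $(F)_Q$ for the average over $Q$. The norm in $L^p(\mathbb P)$ is $\|\cdot\|_p$.

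### A.1. Coarse-Grained Coefficients

Let $a$ be positive and continuous. Put $\mathcal E_U(u)=\int_Ua|\nabla u|^2$, and call $u\in H^1(U)$ *harmonic* if $\nabla\cdot(a\nabla u)=0$.

For a cube $Q$ and $e\in\mathbb R^d$, define symmetric matrices by

$$e\cdot\mathbf a(Q)e=\min_{v\in e\cdot x+H^1_0(Q)}(a|\nabla v|^2)_Q,\qquad e\cdot\mathbf b(Q)e=\max_{w\in H^1(Q)}(2e\cdot\nabla w-a|\nabla w|^2)_Q.$$

Both are *subadditive*: each is at most its volume-weighted average over a partition into subcubes. The optimizers $v_{Q,e}$ and $w_{Q,e}$ are harmonic. Their average gradients are $e$ and $\mathbf be$, and their average fluxes are $\mathbf ae$ and $e$. For harmonic $u$,

$$(a\nabla u\cdot\nabla v_{Q,e})_Q=e\cdot(a\nabla u)_Q,\qquad(a\nabla u\cdot\nabla w_{Q,e})_Q=e\cdot(\nabla u)_Q. \tag{A.1}$$

In particular, $(e\cdot\mathbf ae)(e\cdot\mathbf be)\ge|e|^4$, and

$$J(Q,e):=e\cdot(\mathbf a+\mathbf b-2I)e=\max_{z\text{ harmonic}}\big(2e\cdot(a\nabla z-\nabla z)-a|\nabla z|^2\big)_Q.$$

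The maximizer is $v_{Q,e}-w_{Q,e}$, and its average energy is $J(Q,e)$.

Set $\Gamma(Q)=\sum_iJ(Q,e_i)\ge0$. The maximum formula makes $\Gamma$ subadditive over countable partitions. Also $\mathbf a,\mathbf b\le(2+\Gamma)I$. For harmonic $u$, (A.1) gives

$$|(\nabla u)_Q|^2,\ |(a\nabla u)_Q|^2\le(2+\Gamma(Q))(a|\nabla u|^2)_Q,\qquad|(a\nabla u-\nabla u)_Q|^2\le\Gamma(Q)(a|\nabla u|^2)_Q. \tag{A.2}$$

Adding the energies of $u-v_{Q,e}$ and $u-w_{Q,e}$ gives

$$(a|\nabla(u-v_{Q,e})|^2)_Q\le2\big(a|\nabla u|^2-e\cdot(a\nabla u+\nabla u)+|e|^2\big)_Q+|e|^2\Gamma(Q). \tag{A.3}$$

We measure ellipticity on a cube $U$ by

$$G(U)=\sup_{Q\subset U}(r_Q/r_U)^{1/2}\,\Gamma(Q).$$

Up to a factor $C$, the supremum may be restricted to dyadic cubes. To see this, partition $Q$ into maximal dyadic subcubes. Those of side $s$ occupy a fraction at most $Cs/r_Q$, so subadditivity yields a convergent geometric series.

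If $|\log(a'/a)|\le\omega$ on $U$, the variational formulas give

$$G'(U)\le e^\omega G(U)+2d(e^\omega-1). \tag{A.4}$$

Let $P_k$ average over the $2^{kd}$ congruent subcubes of $U$. Let $\|\cdot\|$ be the volume-normalized $L^2(U)$ norm, and put

$$[F]_U=\sum_{k\ge0}2^{-k/2}\|P_kF\|.$$

For harmonic $u$ with $(a|\nabla u|^2)_U\le1$, (A.2) implies

$$\|P_k\nabla u\|^2,\ \|P_k(a\nabla u)\|^2\le2+2^{k/2}G(U),\qquad[a\nabla u-\nabla u]_U\le CG(U)^{1/2}. \tag{A.5}$$

The next lemma contains the multiscale Poincaré inequality of [16] and a div–curl estimate.

**Lemma 1.** *Let $U$ be a unit cube, $F\in L^2(U)$, and $\Phi,y\in H^1(U)$. Then*

$$\Big|\int F\cdot\Phi\Big|\le C\|\Phi\|_{H^1}[F]_U,\qquad\|y-P_ky\|\le C2^{-k/2}[\nabla y]_U.$$

*If $\nabla\cdot F=0$ and $\chi\in C_c^\infty(U)$, then $|\int\chi F\cdot\nabla y|\le C_\chi[F]_U[\nabla y]_U$.*

*Proof.* By telescoping,

$$\int F\cdot\Phi=\int P_0F\cdot P_0\Phi+\sum_{k\ge0}\int P_{k+1}F\cdot(\Phi-P_k\Phi). \tag{A.6}$$

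The Poincaré inequality bounds this by $C\|\Phi\|_{H^1}\sum_l2^{-l}\|P_lF\|$, which proves the first claim.

Apply this bound with $F=\nabla y$ and $\Phi=\nabla\psi$, where $\psi$ solves the Neumann problem $-\Delta\psi=y-(y)_U$. Cosine series show that $\|\nabla\psi\|_{H^1}\le C\|y-(y)_U\|$. Thus $\|y-(y)_U\|\le C\sum_l2^{-l}\|P_l\nabla y\|$. Scaling to subcubes and using Minkowski's inequality gives

$$\|y-P_ky\|\le C\sum_{l\ge k}2^{-l}\|P_l\nabla y\|\le C2^{-k/2}[\nabla y]_U.$$

For the last claim, assume $(y)_U=0$ and put $\Phi=y\nabla\chi$. Then $\int\chi F\cdot\nabla y=-\int F\cdot\Phi$ and $\|\Phi-P_k\Phi\|\le C_\chi2^{-k/2}[\nabla y]_U$. Now use (A.6). ∎

### A.2. Uniform Qualitative Homogenization

Call a random field *standard* if it satisfies (A1) and has range of dependence at most $1$.

**Lemma 2.** *For each $\varepsilon>0$ there is $\ell_0(d,\varepsilon)$ with the following property. If $a$ is standard and $\|G(\square_1(0))\|_{4d}\le3$, then there is a deterministic $\lambda\in[1/5,5]$ such that the medium $a/\lambda$ satisfies $\mathbb E\Gamma(\square_\ell(0))\le\varepsilon$ for all dyadic $\ell\ge\ell_0$.*

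*Proof.* By symmetry, the means of $\mathbf a$ and $\mathbf b$ on a cube of side $2^n$ are $A_nI$ and $B_nI$. Both sequences are nonincreasing, with $A_nB_n\ge1$ and $A_0,B_0\le5$. For each integer $L\ge1$, there is therefore $n\le10L^2$ with

$$A_n-A_{n+L}+B_n-B_{n+L}\le1/L.$$

Divide $a$ by $\lambda=(A_n/B_n)^{1/2}$, so that $A_n=B_n=1+s$ with $0\le s\le4$. It suffices to show that $s\to0$ as $L\to\infty$, uniformly over the admissible laws.

Let $U$ be a dyadic cube of side $2^{n+L}$. We have $\|G(U)\|_{4d}\le C$. Indeed, subadditivity bounds the $L^{4d}$ norm of $\Gamma$ on each dyadic cube of side at least $1$, and the maximum over $2^{kd}$ cubes costs a factor $2^{k/4}$. Smaller cubes contribute at most $r_U^{-1/2}$ times the maximum of $G$ over unit cubes.

Partition $U$ into cubes $Q$ of side $2^n$. Put $e=e_1$, $z=v_{U,e}-w_{U,e}$ and $z_Q=v_{Q,e}-w_{Q,e}$. The maximum formula gives

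$$\operatorname{avg}_Q(a|\nabla(z-z_Q)|^2)_Q=\operatorname{avg}_QJ(Q,e)-J(U,e).$$

The right side has mean at most $5/L$.

The vectors $(\nabla z_Q)_Q$ and $(a\nabla z_Q)_Q$ have means $-se$ and $se$. They have bounded variance, and those belonging to nonadjacent cubes are independent. Together with (A.2) for $z-z_Q$, this shows that for each fixed $k$,

$$P_k(\nabla z+se)\to0,\qquad P_k(a\nabla z-se)\to0$$

in probability. The tails in $k$ are controlled by (A.5). Hence $[\nabla z+se]_U$ and $[a\nabla z-se]_U$ tend to zero in probability.

Let $\chi\ge0$ be a fixed cutoff, scaled to $U$, with $(\chi)_U=1$. By Lemma 1, $(\chi a|\nabla z|^2)_U+s^2\to0$ in probability. Both terms are nonnegative, so $s\to0$. All estimates used are uniform in the law. ∎

### A.3. The Defect

Let $\theta$ be continuous and $c\in\mathbb R$. Define

$$B(\chi;u,v)=\int\chi\,(\theta-c)\,a\nabla u\cdot\nabla v.$$

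We must allow functions that are only approximately harmonic. Let

$$\mathcal R(u;V)=\sup\Big\{\Big|\int_Va\nabla u\cdot\nabla\varphi\Big|^2:\ \varphi\in H^1_0(V),\ \mathcal E_V(\varphi)\le1\Big\}.$$

This is the energy of the difference between $u$ and its harmonic replacement in $V$. It is monotone in $V$ and superadditive over disjoint sets. Set

$$N_r(u;U)=r^{-d}\int_{\mathbb R^d}\mathcal R(u;U\cap\square_r(x))\,dx,\qquad\|u\|_{U,R}^2=\mathcal E_U(u)+\sum_{k\ge0}2^kN_{2^{-k}R}(u;U).$$

This is a Hilbert seminorm. Its square is superadditive in $U$, and equals $\mathcal E_U(u)$ when $u$ is harmonic.

A *test function* for $\square_R(x)$ is a function $\chi$ supported in $\overline{\square_{R/2}(x)}$ with $\|\chi\|_\infty+R\|\nabla\chi\|_\infty\le1$. The *defect* $D_R(x)$ is the least constant such that

$$|B(\chi;u,v)|\le D_R(x)\,\|u\|_{\square_R(x),R}\,\|v\|_{\square_R(x),R}$$

for all test functions $\chi$ and all $u,v$ of finite seminorm. By polarization, it suffices to consider $u=v$.

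The defect depends only on the fields in $\square_R(x)$. It is invariant under rescaling space and under multiplying $a$ by a constant. It is at most $\sup_{\square_R(x)}|\theta-c|$ and is $1$-Lipschitz in $c$. Write

$$\bar D(U)=\max\{D_1(x):x\in\tfrac14\mathbb Z^d,\ \square_1(x)\subset U\}.$$

**Lemma 3.** *(a) If the support of $\chi$ is at distance at least $1$ from the complement of a cube $U$, then*

$$|B(\chi;u,v)|\le C\bar D(U)\|\chi\|_{W^{1,\infty}}\|u\|_{U,1}\|v\|_{U,1}.$$

*In particular, $D_R(x)\le C\bar D(\square_R(x))$ for dyadic $R\ge4$.*

*(b) If $a'=e^ba$ and $\|b\|_\infty+R\|\nabla b\|_\infty\le\omega$ on $\square_R(x)$, then $D_R'(x)\le Ce^{C\omega}D_R(x)$.*

*Proof.* For (a), multiply $\chi$ by the tensor-product hat functions of the grid $\frac14\mathbb Z^d$. The associated unit cubes split into $4^d$ disjoint families. Apply the definition of $D_1$, the Cauchy–Schwarz inequality and superadditivity.

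For (b), let $V\subset\square_R(x)$ have diameter at most $r$, and take $x_0\in V$. Write $a=e^{-b(x_0)}a'+(1-e^{b-b(x_0)})a$. This gives

$$\mathcal R(u;V)\le Ce^{C\omega}\big(\mathcal R'(u;V)+(r/R)^2\mathcal E_V'(u)\big).$$

Since $\sum_k2^k4^{-k}<\infty$, the seminorm for $a$ is at most $Ce^{C\omega}$ times the seminorm for $a'$. Finally, $B'(\chi;u,v)=B(e^b\chi;u,v)$. ∎

We next reduce the defect on harmonic functions to a matrix field. Fix a smooth probability density $\phi$ with cubic symmetry, supported in $\square_{1/2}(0)$ and positive on $\overline{\square_{1/4}(0)}$. For $\ell\ge4$, put

$$S_x=\square_\ell(x),\qquad\phi_x=\ell^{-d}\phi\big((\cdot-x)/\ell\big),\qquad\tilde v_{x,e}=v_{S_x,e}\,\mathbf 1_{\{\Gamma(S_x)\le1\}}.$$

Define $\Theta_{ij}(x)=B(\phi_x;\tilde v_{x,e_i},\tilde v_{x,e_j})$. Lemma 3(a) gives

$$|\Theta(x)|\le C\bar D(S_x). \tag{A.7}$$

For a cube $V$, let $Z(V)=G(V)+|V|^{-1}\int_V\Gamma(S_x)\,dx$.

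**Lemma 4.** *For each $\eta>0$ there is $K(d,\eta)$ with the following property. If $r_V\ge K\ell$, $u$ is harmonic in $V$, and $\chi$ is a test function for $V$, then*

$$|B(\chi;u,u)|\le\big\{(\eta+KZ(V))\bar D(V)+C[\Theta]_V\big\}\,\mathcal E_V(u).$$

*Proof.* Suppose there is a counterexample for each integer $K$, with $C$ the dimensional constant found at the end of the proof. By Lemma 3(a), $Z(V)\to0$ along this sequence. Rescale $V$ to a unit cube, so that the rescaled $\ell$ tends to zero. Normalize $\mathcal E_V(u)=1$ and $(u)_V=0$.

By (A.5) and Lemma 1, $\|u-P_ku\|\le C2^{-k/2}$. A subsequence therefore converges in $L^2$ to some $\bar u$ with $\|\bar u\|\le C$. By (A.5), both $\nabla u$ and $a\nabla u$ converge in distributions to $\xi=\nabla\bar u$. Thus $\Delta\bar u=0$, and $\|\xi\|_{C^1}\le C$ on the concentric cube of side $3/4$.

The energy densities converge too. For $\varphi\in C_c^\infty(V)$,

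$$\int\varphi\,a|\nabla u|^2=-\int u\,a\nabla u\cdot\nabla\varphi.$$

Apply (A.6) to $F=a\nabla u$ and $\Phi=(u-\bar u)\nabla\varphi$. Each term tends to zero, and the $k$th term is at most $C_\varphi2^{k/4}2^{-k/2}$. We may thus replace the factor $u$ by $\bar u$ in the limit. It follows that $a|\nabla u|^2\to|\xi|^2$ in distributions.

Take a smooth $\varphi\ge0$ supported in the concentric cube of side $3/4$ and equal to $1$ on the concentric cube of side $2/3$. Apply (A.3) with $Q=S_x$ and $e=\xi(x)$, and integrate against $\varphi(x)$. The first term on the right tends to zero by the three distributional limits. The second is $O(Z(V))$.

If $\Gamma(S_x)>1$, the average energy of $v_{S_x,\xi(x)}$ is at most $3\Gamma(S_x)|\xi(x)|^2$. The truncation in $\tilde v$ therefore costs another $O(Z(V))$, and

$$\int\varphi(x)\,\big(a|\nabla(u-\tilde v_{x,\xi(x)})|^2\big)_{S_x}\,dx\longrightarrow0. \tag{A.8}$$

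Now write $B(\chi;u,u)=\int B(\chi\phi_x;u,u)\,dx$. We make two replacements, estimating each by Lemma 3(a) on $S_x$ in the original units. Replacing $\chi$ by $\chi(x)$ costs $C\ell\bar D(V)$. Replacing $u$ by $\tilde v_{x,\xi(x)}$ costs $o(1)\bar D(V)$, by (A.8) and the Cauchy–Schwarz inequality.

What remains is $\int\chi\,\xi\cdot\Theta\xi$. Its absolute value is at most $C[\Theta]_V$ by Lemma 1. This contradicts the choice of the sequence. ∎

### A.4. One Renormalization Step

We handle the boundary by reflection. For a dyadic length $\mathsf T$, let $\pi:\mathbb R^d\to[0,\mathsf T]^d$ fold space across the hyperplanes $\{x_i\in\mathsf T\mathbb Z\}$, which we call *mirrors*. A pair $(a,\theta)$ is *admissible* if it is the composition of a standard pair with $\pi$.

For such a pair, the restrictions to two sets are independent whenever their images under $\pi$ are at distance at least $1$. On a cube avoiding the mirrors, the pair has its stationary law. Put $W_R(x)=1+G(\square_{8R}(x))$.

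**Proposition 1.** *For each $\eta_0>0$ there are $R=2^M\ge64$ and $p=dM$, depending only on $d$ and $\eta_0$, with the following property. Let $(a,\theta)$ be admissible with $\mathsf T\ge8R$. Suppose that, for a deterministic $c$ and every $x$,*

$$\|G(\square_8(x))\|_p\le1,\qquad\|D_1(x)W_1(x)\|_p\le\delta. \tag{A.9}$$

*Then there are deterministic $\lambda>0$ and $c'$, with $|c'-c|\le C\delta$, such that the medium $a/\lambda$ and the constant $c'$ satisfy, for every $x$,*

$$\|G(\square_{8R}(x))\|_p\le\eta_0,\qquad\|D_R(x)W_R(x)\|_p\le\eta_0\delta.$$

*Proof.* We will choose small numbers $\eta$ and $\varepsilon$, then $\ell$, and finally $R$. The constants $C$ do not depend on these choices.

By Lemma 2, choose a dyadic $\ell=\ell(d,\varepsilon)\ge8$ and $\lambda$ such that $\mathbb E\Gamma\le\varepsilon$ on cubes of sides $\ell/8$ and $\ell$ that avoid the mirrors. Replace $a$ by $a/\lambda$. By (A.4), the bounds (A.9) persist up to a factor $C$.

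We use two probabilistic facts. First, since $R^{d/p}=2$, taking a maximum over $CR^d$ random variables costs only a factor $C$ in $L^p$.

Second, suppose $F(y)$ depends only on the fields in $S_y$ and $\|F(y)\|_p\le A$. Suppose also that $|\mathbb EF(y)|\le A_0$ when $S_y$ avoids the mirrors. For a cube $Q$ of dyadic side $s\in[\ell,8R]$,

$$\|(F)_Q\|_p\le A_0+CA\sqrt p\,\ell/s. \tag{A.10}$$

The same holds for averages over a grid of spacing $\ell$. To prove this, split the grid into $C$ independent families and apply the inequality

$$\Big\|\sum_iF_i\Big\|_p^2\le(p-1)\sum_i\|F_i\|_p^2$$

for independent centered variables and $p\ge2$ [20]. Use $d\ge2$, and note that the cubes crossing mirrors form a fraction at most $C\ell/s$. Averaging over grid offsets gives the continuous version.

*Step 1: the new constant.* Let

$$\mathsf N_{ij}(y)=\int\phi_y\,a\nabla\tilde v_{y,e_i}\cdot\nabla\tilde v_{y,e_j}.$$

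If $S=S_y$ avoids the mirrors, symmetry gives $\mathbb E\Theta=\mathsf mI$ and $\mathbb E\mathsf N=\mathsf nI$. By (A.7), $|\mathsf m|\le C\delta$.

We claim that $\mathsf n\ge1/C$ when $\varepsilon$ is small. Partition $S$ into $8^d$ cubes $S'$. With probability at least $1/2$, $\operatorname{avg}\Gamma(S')\le2\varepsilon$. On this event, $\Gamma\le1$ on $S$ and on every $S'$, so each $v_{S',e_1}$ has average energy at least $1/3$. Subadditivity of $\mathbf b$ also gives

$$\operatorname{avg}\big(a|\nabla(v_{S,e_1}-v_{S',e_1})|^2\big)_{S'}=\operatorname{avg}\mathbf a_{11}(S')-\mathbf a_{11}(S)\le2\varepsilon.$$

Thus $v_{S,e_1}$ has average energy at least $1/10$ on a central cube $S'$, which proves the claim.

Set $c'=c+\mathsf m/\mathsf n$. With this constant, $\mathbb E\Theta(y)=0$ whenever $S_y$ avoids the mirrors. Each defect changes by at most $C\delta$, so (A.9) still holds up to a factor $C$. We use $c'$ from now on.

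For a cube $V$ of dyadic side $r\in[\ell,R]$, (A.7) and (A.10) give

$$\|[\Theta]_V\|_p\le C\delta\sum_{k\ge0}2^{-k/2}\min\{1,\sqrt p\,2^k\ell/r\}\le C\delta\sqrt{p\ell/r}. \tag{A.11}$$

*Step 2: regions of poor ellipticity.* Fix $x_0$, and put

$$U=\square_R(x_0),\qquad Z=G(\square_{8R}(x_0))+|U|^{-1}\int_U\Gamma(S_y)\,dy.$$

We claim that if $R$ is large, $x\in U$, and $X\ge0$ depends only on the fields in $\square_1(x)$, then

$$\|XZ\|_p\le C\varepsilon\|XW_1(x)\|_p. \tag{A.12}$$

Call a cube *near* if its image under $\pi$ is at distance less than $1$ from that of $\square_1(x)$, and *far* otherwise. Let $G_*$ be the maximum of $G$ over unit dyadic cubes meeting $\square_{8R}(x_0)$. Each near unit cube is a mirror image of a subcube of $\square_8(x)$. Consequently,

$$G_*\le CW_1(x)+G_{\rm far},$$

where $G_{\rm far}$ is independent of $X$ and $\|G_{\rm far}\|_p\le C$. Hence $\|XG_*\|_p\le C\|XW_1(x)\|_p$.

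Use dyadic cubes to estimate $G(\square_{8R}(x_0))$. Those of side at most $\sqrt R$ contribute at most $CR^{-1/4}G_*$. Partition each larger cube into cubes of side $\ell$. At most $C$ of these are near, and they contribute at most $C(\ell/\sqrt R)G_*$.

The contributions of the far cubes are jointly independent of $X$. By (A.10), their maximum over all the larger cubes has $L^p$ norm at most $C(\varepsilon+\sqrt p\,\ell/\sqrt R)$.

The integral in $Z$ is treated in the same way. For near $S_y$ we use $\Gamma(S_y)\le CG_*$, and for far $S_y$ we use (A.10). Since $p=d\log_2R$, this proves (A.12) for large $R$.

Taking $X=1$ and $X=D_1(x)$ gives

$$\|Z\|_p\le C\varepsilon,\qquad\|\bar D(U)Z\|_p\le C\varepsilon\delta. \tag{A.13}$$

*Step 3: reduction to harmonic functions.* Let $\chi$ be a test function for $U$, and let $\|u\|_{U,R}\le1$. Choose a dyadic $r\in(\eta^2R/2,\eta^2R]$. We may assume $K\ell\le r\le R/16$, with $K$ from Lemma 4.

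Let $\chi_z$ be the hat functions of the grid $\frac r4\mathbb Z^d$ that meet the support of $\chi$. Put $V_z=\square_r(z)\subset U$, and let $u_z$ be the harmonic replacement of $u$ in $V_z$.

Since $V_z\subset\square_{2r}(y)$ for $y\in\square_{r/4}(z)$,

$$\sum_z\mathcal R(u;V_z)\le CN_{2r}(u;U)\le Cr/R.$$

Also, $\sum_k2^kN_{2^{-k}}(u;U)\le1/R$. Therefore

$$\sum_z\|u-u_z\|_{V_z,1}^2\le C\eta^2,\qquad\sum_z\|u+u_z\|_{V_z,1}^2\le C.$$

By Lemma 3(a), replacing $u$ by $u_z$ in each $B(\chi\chi_z;u,u)$ costs at most $C\eta\bar D(U)$ in total. Apply Lemma 4 to each $u_z$, using $Z(V_z)\le C_\eta Z$. We obtain

$$D_R(x_0)\le(C\eta+C_\eta Z)\bar D(U)+C\max_z[\Theta]_{V_z}.$$

*Step 4: conclusion.* Lemma 3(a) also gives $D_R(x_0)G(\square_{8R}(x_0))\le C\bar D(U)Z$. Combining these bounds with (A.11) and (A.13),

$$\|D_R(x_0)W_R(x_0)\|_p\le\big(C\eta+C_\eta\varepsilon+C_\eta\sqrt{p\ell/R}\big)\delta.$$

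Choose $\eta$, then $\varepsilon$, then $R$, so that the coefficient is at most $\eta_0$. The bound on $G$ follows from (A.13). ∎

### A.5. Proof of Theorem 1

*Iteration.* Suppose the medium is multiplied by $e^b$, with $\omega=\|b\|_\infty+R\|\nabla b\|_\infty$ on $\square_{8R}(x)$. By (A.4) and Lemma 3(b), $D_R(x)W_R(x)$ increases by at most a factor $C_1e^{C_1\omega}$, where $C_1=C_1(d)\ge1$. Apply Proposition 1 with $\eta_0=1/(4C_1)$. This fixes $R$, $M$ and $p$, on which constants may now depend.

Fix $n\ge1$ and $t\in[0,1]$. Extend the layers from $\Omega$ by even reflection, and take $\theta=g_n$. After $k$ steps, with $m=n-kM$, we consider

$$\exp(g_m+\dots+g_{n-1}+tg_n)$$

in units of length $2^{-m}$. This gives an admissible pair with $\mathsf T=2^m$. We claim that a deterministic multiple of this medium satisfies (A.9) with

$$\delta=2^{-k},\qquad c=c^{(k)},\qquad|c^{(k+1)}-c^{(k)}|\le C2^{-k}. \tag{A.14}$$

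For $k=0$, take $c^{(0)}=0$ and compare with the medium $a=1$, for which $G=0$. The claim follows from (A3) and (A.4) when $\sigma_0$ is small.

If $m\ge M+3$, apply Proposition 1 and then multiply by $e^b$, where $b$ is the sum of the next $M$ layers. The corresponding $\omega$ is independent of the current pair. It is bounded by $C$ times a sum of at most $C$ of the norms in (A3). For small $\sigma_0$,

$$\|e^{C_1\omega}-1\|_p\le1/(4d).$$

The new medium therefore satisfies

$$\|G(\square_{8R}(x))\|_p\le2\eta_0+\tfrac12\le1,\qquad\|D_R(x)W_R(x)\|_p\le2C_1\eta_0\delta=\delta/2.$$

Rescaling by $R$ completes the induction. We stop when $m\le M+2$, and call the last constant $c$.

*Return to the unit cube.* Add $\beta$ and the remaining layers by Lemma 3(b), and denote the full coefficient by $a$. Suppose $a\nabla u\cdot\nabla z$ is invariant under the reflections. Apply Lemma 3(a) with the cutoff that, in the original units, is $\prod_i(1-|x_i|/2)_+$. Its translates by $2\mathbb Z^d$ sum to one. We obtain

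$$\Big|\int_\Omega(g_n-c)\,a\nabla u\cdot\nabla z\Big|\le Ye^{C|\beta|}\|u\|_*\|z\|_*,\qquad\|Y\|_4\le C2^{-n/M}, \tag{A.15}$$

where $\|\cdot\|_*=\|\cdot\|_{\square_8(0),2^{-m}}$. Neither $Y$ nor $c$ depends on $\beta$.

A Dirichlet solution extends by odd reflection, along with its source. If $V$ lies in a cube of side $r$, the Poincaré inequality gives $\mathcal R(u;V)\le Cr^2\|f\|_{L^2(V)}^2/\min a$. Hence

$$\|u\|_*^2\le C\|f\|_{L^2}^2/\min a.$$

The minimizer defining $\kappa$ extends to a harmonic function on $\mathbb R^d$. Reflect it oddly about its boundary values in the first coordinate, and evenly in the others. For this function, $\|u\|_*^2=8^d\kappa$.

*The contrast.* Let $\Lambda_n=\operatorname{ess\,sup}_\Omega\sum_{j\le n}(|g_j|+2^{-j}|\nabla g_j|)$. On a dyadic cube of side $2^{-n}$, bound each term by the norm in (A3) on the ancestor cube of side $2^{-j}$. Independence and a union bound give

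$$\mathbb Ee^{\Lambda_n/\sigma}\le2^{(d+1)(n+1)}. \tag{A.16}$$

By Jensen's inequality, each fixed moment of $e^{C\Lambda_n}$ used below is at most $C2^{C\sigma n}$, provided $\sigma_0$ is small.

*The normalization.* Define $\rho(t)$ as $\rho_n$ was defined, with $tg_n$ in place of $g_n$. Then $\rho(0)=\rho_{n-1}$ and $\rho(1)=\rho_n$. Since $\int u^\circ\ge e^{-\Lambda_n}/C$, we have $\rho(t)\le C2^{C\sigma n}$. By (3),

$$\bar c(t):=\frac{\rho'(t)}{\rho(t)}=\mathbb E\,\frac{\int g_n\,a|\nabla u^\circ|^2}{\int a|\nabla u^\circ|^2}\qquad(\beta=0).$$

Estimate (A.15) gives

$$|\bar c(t)-c|\le C\,\mathbb E(Ye^{2\Lambda_n})\le C2^{-n/M+C\sigma n}. \tag{A.17}$$

Thus (A.15) holds with $\bar c(t)$ in place of $c$, and with a variable $Y_t$ satisfying $\|Y_t\|_4\le C2^{-n/M+C\sigma n}$. We take $Y_t$ to be the best constant, which makes it jointly measurable in $t$ and the layers.

By (3) and duality,

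$$\|\partial_t(\rho u)\|_{L^2}\le C\rho\,Y_te^{\Lambda_n+C|\beta|}\|f\|_{L^2}.$$

Since $\partial_t\kappa=\int g_n\,a|\nabla u|^2$ for the minimizer $u$, we also have

$$|\partial_t\log(\kappa/\rho)|\le CY_te^{C|\beta|}.$$

Put $\alpha=1/(2M)$, and decrease $\sigma_0$ so that every accumulated exponent $C\sigma$ is at most $\alpha$. Integrating in $t$ and summing over levels proves (4) and (5).

*Nondegeneracy.* We have $\int fu\ge\|f\|_{H^{-1}}^2/(C\max a)$. Therefore

$$\Big|\partial_t\log\Big(\rho\int fu\Big)\Big|\le CY_te^{2\Lambda_n+C|\beta|}\frac{\|f\|_{L^2}^2}{\|f\|_{H^{-1}}^2}.$$

The integrals of the right side are almost surely summable over $n$. The limit $\int fu_\infty$ is thus positive for all $f\ne0$ and all $\beta$.

*Finite elements.* Since $\Omega$ is convex, $H^2$ regularity for the Laplacian gives

$$\|u_n\|_{H^2}\le C(1+\|\nabla\log a_n\|_\infty)\|f\|_{L^2}/\min a_n.$$

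Moreover, $\|\nabla\log a_n\|_\infty\le|\beta|+2^n\Lambda_n$. By Céa's lemma, the Galerkin error in $L^2$ is at most $Ch_n2^ne^{C\Lambda_n+C|\beta|}\|f\|_{L^2}$. After multiplication by $\rho_n$, its random factor has root mean square at most $C2^{-\alpha n}$. Adding the tail sums of these factors to $X_n$ completes the proof. ∎

### A.6. Proof of Theorem 2

Take $k=\lceil3\log_2(1/\sigma)\rceil$. For $n\ge C\log(1/\sigma)$, the iteration makes at least $k$ steps. By (A.14) and (A.17), $|\bar c(t)-c^{(k)}|\le C\sigma^3$.

Work in the units of step $k$, on a unit cube $U$ avoiding the mirrors. Write the medium of that step as $a=e^g$, without its deterministic multiple. Let $\Lambda$ be the supremum over $U$ of the sum of the absolute values of its $kM+1$ layers. The argument for (A.16) gives $\mathbb Ee^{\Lambda/\sigma}\le\sigma^{-C}$. Hence $\|\Lambda e^{C\Lambda}\|_4\le C\sigma\log(1/\sigma)$.

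Let $u_i=v_{U,e_i}$, and let $\psi_i\in H^1_0(U)$ solve $-\Delta\psi_i=\partial_ig$. Since $-\Delta u_i=\nabla\cdot((a-1)\nabla u_i)$, energy estimates give

$$\|\nabla u_i-e_i\|\le C\Lambda e^{C\Lambda},\qquad\|\nabla u_i-e_i-\nabla\psi_i\|\le C\Lambda^2e^{C\Lambda}.$$

The function $H=g+\sum_i\partial_i\psi_i$ satisfies $\Delta H=0$ and $\|H\|\le C\Lambda$. Expanding in $L^1(U)$,

$$\sum_ia|\nabla u_i|^2=d+(d-2)g+2H+O(\Lambda^2e^{C\Lambda}). \tag{A.18}$$

Center the density $\phi$ in $U$. Since the $u_i$ are harmonic, (A.14) implies

$$\mathbb E\int\phi\,(\theta-c^{(k)})\sum_ia|\nabla u_i|^2=O(\sigma^3). \tag{A.19}$$

The layers are independent and centered, so $\mathbb E\theta=0$ and $\mathbb E\theta g=tv_n$. Interior estimates for $H$ and Lemma 1 give $|\int\phi\,\theta H|\le C\Lambda[\theta]_U$. The range of dependence of $\theta$ is $2^{-kM}\le\sigma^3$, so the calculation in (A.11) gives $\|[\theta]_U\|_2\le C\sigma^{5/2}$.

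Substituting (A.18) into (A.19),

$$c^{(k)}\big(d+O(\sigma\log(1/\sigma))\big)=(d-2)tv_n+O(\sigma^3\log^3(1/\sigma)).$$

Since $v_n\le C\sigma^2$, it follows that $\bar c(t)=(1-2/d)tv_n+O(\sigma^{5/2})$. Integration over $t\in[0,1]$ proves the theorem. ∎
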